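# Minimax Estimation of Error Variance in High-Dimensional Regression beyond Gaussian Designs via Regularized Second-Order Moments

Claude

*Autonomous unpublished manuscript*

**Abstract:** With Gaussian covariates and $p\gg n$, the error variance of an $s$-sparse linear model cannot be estimated at the oracle's root-$n$ rate once $s$ is much larger than $\sqrt n$. We show that this barrier depends on the design distribution, and we identify how. For normal errors and sub-Gaussian designs, we define an information number: the optimal value of a penalized regression of the constant one on quadratic forms in the covariates. For a known isotropic design and a signal-to-noise ratio of at most one, its reciprocal is the minimax risk up to a logarithmic factor. For sign-symmetric designs and sparse signals of any size, with $s\le n/\log^4(np)$, the minimax relative squared error is asymptotically twice its reciprocal, up to logarithmic changes in $s$. The upper bound is attained by a convex procedure that does not know the design distribution. If the covariates are also exchangeable, the risk is
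$$\frac2n\Big(1+\frac1{\kappa^2+n/p+n/s^2}\Big),\qquad \kappa^2=\operatorname{Var}(\|x\|_2^2/p),$$
in the same sense. Thus, in this class, a nonvanishing $\kappa$ gives root-$n$ estimation at nearly linear sparsity, with no minimum-signal condition. We also treat unknown, well-conditioned covariances when the covariates share a random scale.

**Keywords:** high-dimensional linear model; variance estimation; minimax risk; oracle estimator; second-order least squares; thin shell

**MSC:** 62C20; 62J05; 62J07

## 1. Introduction

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent observations from the model $y=x^T\beta^*+\varepsilon$, where $x\in\mathbb R^p$ has distribution $P$ and $\varepsilon\sim N(0,\sigma^2)$ is independent of $x$. In matrix form, $y=X\beta^*+\varepsilon$. The oracle estimator $\|\varepsilon\|_2^2/n$ of $\sigma^2$ has relative mean squared error $2/n$.

Wang, Kong and Wang [1] proposed the natural adaptive lasso in order to approach this oracle. Their analysis of its oracle behavior uses a minimum-signal condition. Without such a condition, many weak coefficients escape any selection procedure, and their combined effect resembles extra noise. For Gaussian designs this effect cannot be removed [2].

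The missed signal, however, has a variance that changes with $x$, whereas the error does not. Whether the change is visible depends on $P$. We therefore ask: *for a given design distribution, how close to the oracle can any estimator come?* The following examples, justified in Section 3, show that designs with the same covariance can have very different answers. In all three, $p/n\to\infty$, $\log p=O(\log n)$ and $s=n^a$ with $1/2<a<1$.

**Example 1** (Independent covariates)**.** *If $x\sim N(0,I_p)$, the minimax relative mean squared error is $\min(p,s^2)/n^2$ up to logarithmic factors. This is far above the oracle value $2/n$.*

**Example 2** (A common scale)**.** *Let $x=\zeta g$, where $g\sim N(0,I_p)$ and $\zeta^2$ is independently $1/2$ or $3/2$ with equal probabilities. The covariance is still $I_p$, but the minimax risk is $(10+o(1))/n$, however large $p$ is within this regime.*

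**Example 3** (A partly shared scale)**.** *If $\zeta$ multiplies only half of the coordinates of $g$, then $\|x\|_2^2/p$ still fluctuates by a constant amount. Nevertheless, the risk returns to the order in Example 1.*

One convex program explains all three examples. It measures how nearly a quadratic form of high rank can be constant on the design. Its minimizer yields both an estimator and a least favorable prior.

### 1.1. Literature Review

The scaled and square-root lasso estimate $\sigma^2$ with error $n^{-1/2}+s\log(p)/n$ under design conditions [3,4]. Refitted cross-validation attains the oracle variance under sure screening [5]. The natural and organic lasso estimate $\sigma^2$ through the optimal value of a penalized problem [6], and [1] adds adaptive weights to the former.

Without sparsity, moment methods attain the error $n^{-1/2}+\sqrt p/n$ when the covariance is known [7,8]; see also the confidence intervals of [9]. Verzelen and Gassiat [2], the closest earlier work, proved that these two rates are essentially optimal for Gaussian designs. They also showed that, for Gaussian designs with unknown covariance and dense coefficients, consistency fails when $p$ exceeds $n$ by a polynomial factor. Designs with independent sub-Gaussian entries are studied in [10].

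The geometry of the design is known to affect high-dimensional robust regression [11]. The role of random design in nonparametric variance estimation has also been studied recently [12,13]. We know of no earlier result that determines the minimax risk for $\sigma^2$ in the high-dimensional linear model as a function of the design distribution.

Several of our ingredients are classical.

- Regressing squared residuals on squared covariates goes back to Hildreth and Houck [14], and the Frobenius criterion for quadratic estimators to Rao [15].
- Second-order least squares is due to Wang and Leblanc [16]. Its regularized use is suggested in Example 3 of [1], which prompted this work.
- Applying balancing weights to the residuals of a sparse fit follows [17]. The squared $\ell_1$ penalty and the optimal-value identity parallel [6].
- The pairing of quadratic estimators with lower bounds is in the spirit of [18]. Matching characteristic functions at low frequencies follows [19,20].

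### 1.2. Notation and Outline

We write $X_j$ for the $j$-th column of $X$. The norms $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ are the Frobenius, operator and nuclear norms. Put
$$\Sigma=Exx^T,\qquad \kappa^2=\operatorname{Var}(\|x\|_2^2/p),\qquad \ell=\log(np),\qquad b=\log \ell .$$
The design is said to have a *thin shell* when $\kappa$ is small.

We use the loss $L(\hat\sigma^2,\sigma^2)=\min\{(\hat\sigma^2/\sigma^2-1)^2,1\}$ and the minimax risk
$$\mathcal R(\Theta)=\inf_{\hat\sigma^2}\ \sup_{\sigma>0,\ \beta^*/\sigma\in\Theta}E\,L(\hat\sigma^2,\sigma^2).$$
The infimum includes estimators that know $P$. The parameter sets are $\mathcal B(R)=\{\theta:\|\theta\|_2^2\le R\}$ and $\mathcal S(s)=\{\theta:\|\theta\|_0\le s\}$, where $1\le s\le p$.

Positive constants $c,C$ depend only on the constant $K$ in the regularity conditions. Limits are taken as $n\to\infty$ with $K$ fixed, uniformly over all other quantities in the stated ranges.

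Section 2 defines the information number and the estimator, and Section 3 gives the minimax results. Section 4 discusses computation and Section 5 concludes. The regularity conditions and all proofs are in Section 6.

## 2. Balanced Second-Order Estimator (BSE)

The residuals of an initial estimator $\tilde\beta$ are $r=\varepsilon+Xh$, where $h=\beta^*-\tilde\beta$. For a symmetric $p\times p$ matrix $V$, consider the quadratic form $r^TAr$ with $A=I-XVX^T$. The noise contributes $\sigma^2\operatorname{tr}A$ to its mean and $2\sigma^4\|A\|_F^2$ to its variance. The missed signal contributes $h^TX^TAXh$. We want to choose $V$ so that this last term nearly cancels.

Define
$$J(V)=E\|I_n-XVX^T\|_F^2=nE(1-x^TVx)^2+n(n-1)\operatorname{tr}(V\Sigma V\Sigma).$$
For $\rho>0$, the *information number* of the design is
$$\mathcal I(\rho)=\min_{V=V^T}\Big\{J(V)+\rho^{-2}\|V\|_*^2\Big\}.\tag{1}$$
Let $\mathcal I_d(\rho)$ be the same minimum over diagonal matrices. The parameter $\rho$ represents the energy $\|h\|_2^2/\sigma^2$ of the missed signal. Directly from (1),
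$$\mathcal I(\rho')\le\mathcal I(\rho)\le(\rho'/\rho)^2\,\mathcal I(\rho')\qquad\text{for }\rho\le\rho'.\tag{2}$$

The following procedure uses an empirical version of the diagonal problem. It requires no knowledge of $P$, $K$ or $\sigma$.

*Step 1: On the first $n_0=\lceil n/b\rceil$ observations, compute a square-root lasso*
$$\tilde\beta\in\arg\min_\beta\big\{\|y-X\beta\|_2+b\sqrt\ell\,\|\beta\|_1\big\}.$$

*Step 2: On the other $N=n-n_0$ observations, put $S_j=\sum_ix_{ij}^2$ and $c_j=S_j^2-\sum_ix_{ij}^4$. Let $\hat v$ be a minimizer, and $\hat{\mathcal I}$ the optimal value, of*
$$\hat Q(v)=\sum_i\Big(1-\sum_jv_jx_{ij}^2\Big)^2+\sum_jc_jv_j^2+\rho^{-2}\|v\|_1^2.\tag{3}$$

*Step 3: On these $N$ observations, with $r=y-X\tilde\beta$, set*
$$\hat\sigma^2_\rho=\frac{\|r\|_2^2-\sum_j\hat v_j(X_j^Tr)^2}{\hat{\mathcal I}}.\tag{4}$$

**Remark 1.** *Problem (3) is an elastic-net regression of the constant one on the squared covariates, with a squared $\ell_1$ penalty. It does not involve the response. We choose $\hat v$ as a function of the squares $x_{ij}^2$ alone. The value $\hat{\mathcal I}$ is always positive, and it equals $\operatorname{tr}\{I-X\operatorname{diag}(\hat v)X^T\}$; see (8).*

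## 3. Asymptotic Properties

Three conditions are used; they are stated formally in Section 6.

- Condition 1: the design is standardized, well conditioned and sub-Gaussian.
- Condition 2: the design is sign-symmetric, that is, invariant under sign changes of individual coordinates. The magnitudes of the coordinates may be arbitrarily dependent.
- Condition 3: the design is a thin-shell vector multiplied by an independent, nondegenerate scale.

We first describe the solution of (1).

**Proposition 1.** *Suppose Condition 1 holds with $\Sigma=I_p$, and $n\ge2$. Let $V$ be the minimizer in (1), $w(x)=1-x^TVx$, and $G=nE(wxx^T)-n(n-1)V$.*

*(i) We have $nEw=\mathcal I(\rho)$, $\ \|G\|_{\rm op}\le\|V\|_*/\rho^2$ and $n^3\|V\|_{\rm op}^2\le C\mathcal I(\rho)$.*

*(ii) With $\omega(\rho)=(n-1)/p+1/(n\rho^2)$,*
$$\frac1{n^{-1}+\rho^2}\le\frac{n\,\omega(\rho)}{1+\omega(\rho)}\le\mathcal I(\rho)\le\frac{n\{\kappa^2+\omega(\rho)\}}{1+\kappa^2+\omega(\rho)}.$$

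*(iii) Under Condition 2, $V$ is diagonal, so that $\mathcal I=\mathcal I_d$. If the coordinates are also exchangeable, the last inequality in (ii) is an equality.*

Next, we give the key inequality for the BSE.

**Lemma 1.** *Suppose Condition 2 holds. Condition on $\tilde\beta$ and on the squares $x_{ij}^2$ in Step 2. Assume that $x_{ij}^2\le B^2$ and $S_j^2\le2c_j$ for all $i,j$. With $h=\beta^*-\tilde\beta$ and $\tau=B\|h\|_2/\sigma$,*
$$\Big\{E\Big(\frac{\hat\sigma_\rho^2}{\sigma^2}-1\Big)^2\Big\}^{1/2}\le\frac1{\sqrt{\hat{\mathcal I}}}\Big\{\sqrt2+C(\tau+\tau^2)+\frac{\|h\|_2^2}{\sigma^2\rho}\Big\},$$
*where $C$ is an absolute constant.*

The initial estimator enters only through its Euclidean error. No support recovery is needed.

### 3.1. Minimax Risk without Sparsity

The first theorem needs no symmetry of the design.

**Theorem 1.** *Suppose Condition 1 holds with $\Sigma=I_p$. For all $n\ge2$, $p\ge1$ and $0<R\le1$,*
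$$\frac c{\mathcal I(R)}\le\mathcal R(\mathcal B(R))\le\frac{C(1+R\log n)^2}{\mathcal I(R)}.$$
*The upper bound is attained by $y^T(I-XVX^T)y/\mathcal I(R)$, where $V$ solves (1) with $\rho=R$. This estimator uses the distribution $P$.*

A known covariance reduces to this case by whitening, with the signal measured by $\beta^{*T}\Sigma\beta^*$.

### 3.2. Minimax Risk under Sparsity

Put
$$\rho_-=\frac s{n\ell b},\qquad\rho_+=\frac{s\ell b^4}n.$$
Both equal $s/n$ up to logarithmic factors. The nonzero coefficients may now be arbitrarily small or large.

**Theorem 2.** *Suppose Conditions 1 and 2 hold, $s\le n/\ell^4$, and $\rho_+\le\rho\le\ell^{-2}$. Then the BSE satisfies*
$$\sup_{\sigma>0,\ \|\beta^*\|_0\le s}E\,L(\hat\sigma^2_\rho,\sigma^2)\le\frac{2+o(1)}{\mathcal I(\rho)}.$$

**Theorem 3.** *Suppose Condition 1 holds and $s\le n/\ell^4$. Then, even if $P$ is known,*
$$\mathcal R(\mathcal S(s))\ge\frac{2-o(1)}{\mathcal I_d(\rho_-)}.$$

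For every sign-symmetric design satisfying Condition 1, and $s\le n/\ell^4$, the two theorems give
$$\frac{2-o(1)}{\mathcal I(\rho_-)}\le\mathcal R(\mathcal S(s))\le\frac{2+o(1)}{\mathcal I(\rho_+)}.\tag{5}$$
By (2), the two sides always agree up to logarithmic factors. They agree exactly whenever $\mathcal I(\rho_-)/\mathcal I(\rho_+)\to1$. In that case $\mathcal I(\rho_+)/n$ is the best possible efficiency relative to the oracle, and knowing $P$ does not improve it.

**Corollary 1.** *Suppose Conditions 1 and 2 hold, the coordinates of $x$ are exchangeable, and $s\le n/\ell^4$. Then (5) holds with*
$$\frac2{\mathcal I(\rho)}=\frac2n\Big(1+\frac1{\kappa^2+(n-1)/p+1/(n\rho^2)}\Big).$$
*If also $s\ge\sqrt n\,\ell^2$ and $\kappa^2+n/p$ is bounded away from zero, then*
$$\mathcal R(\mathcal S(s))=\frac{2+o(1)}n\Big(1+\frac1{\kappa^2+n/p}\Big).$$
*The BSE with $\rho=\ell^{-2}$ and the same Step 1 has risk at most $(2+o(1))(1+\kappa^{-2})/n$ whenever $\kappa$ is bounded away from zero. It does not use $s$.*

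Shell width, low dimension and sparsity thus contribute additively to the information. Examples 1 and 2 are the cases $\kappa^2=2/p$ and $\kappa^2=1/4+O(1/p)$.

**Corollary 2.** *Suppose Condition 1 holds and $s\le n/\ell^4$. For large $n$,*
$$\mathcal R(\mathcal S(s))\ge c\Big\{\frac1n+\frac1{n\kappa^2+n^2/p+\rho_-^{-2}}\Big\}.$$
*In particular, if $p/n\to\infty$ and $s\ge\sqrt n\,\ell^2$, a risk of order $1/n$ requires $\kappa$ to stay away from zero.*

Isotropic log-concave distributions satisfy $\kappa^2\le C/p$ [21]. Those that meet Condition 1 therefore all have the Gaussian barrier.

A wide shell alone is not sufficient. In Example 3, let $V$ be $2/p$ times the projection on the unscaled coordinates. Then $\mathcal I_d(\rho)\le4n^2/p+\rho^{-2}$, and (5) and Proposition 1(ii) give the stated order.

### 3.3. Correlated Designs with a Common Scale

Under Condition 3, the covariance may be unknown and dense. Put $d_i=\|x_i\|_2^2/p$. Let $\check\sigma^2$ be the intercept in the least squares regression of $r_i^2$ on $(1,d_i)$.

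**Theorem 4.** *Suppose Conditions 1 and 3 hold.*

*(i) Take $r=y$ and use all $n$ observations. For large $n$ and every $p$, the risk of $\check\sigma^2$ over $\mathcal B(1)$ is at most $C/n$.*

*(ii) Take the residuals of Step 3, and let $s\le n/\ell^4$. The risk of $\check\sigma^2$ over $\mathcal S(s)$ is at most $(2+o(1))(1+\kappa^{-2})/n$. If also $p/n\to\infty$ and $s\ge\sqrt n\,\ell^2$, this is the asymptotic minimax risk.*

For dense signals and unknown covariance, Gaussian designs admit no consistent estimator when $p$ is polynomially larger than $n$ [2]. Part (i) shows that a bounded, nondegenerate random scale restores the root-$n$ rate.

## 4. Numerical Optimization

Step 1 is a second-order cone program. Splitting $v$ into its positive and negative parts turns (3) into a convex quadratic program. Both can be solved to a prescribed accuracy in polynomial time, and evaluating (4) takes $O(np)$ operations.

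As for the organic lasso [6], minimization over one coordinate is explicit. With $\operatorname{soft}(a,t)=\operatorname{sign}(a)(|a|-t)_+$, it is
$$v_j\leftarrow\frac1{S_j^2+\rho^{-2}}\operatorname{soft}\Big(\sum_ix_{ij}^2\Big(1-\sum_{k\ne j}v_kx_{ik}^2\Big),\ \rho^{-2}\sum_{k\ne j}|v_k|\Big).$$
One solution of (3) serves every response observed on the same design.

## 5. Conclusions and Discussion

For the sub-Gaussian designs studied here, the distance between the best variance estimator and the oracle is governed by the optimal value (1). The square-root sparsity barrier arises when a quadratic form of high rank is nearly constant on the design. Gaussian and independent covariates have this property, but simple scale mixtures do not.

The results have some limits. Homoscedasticity is essential, because the method attributes the variance that changes with $x$ to the missed signal. The logarithmic gap between $\rho_-$ and $\rho_+$ remains. For sparse signals and general correlated designs, we prove the lower bound of Theorem 3 but no matching upper bound outside Condition 3. We report no finite-sample simulations.

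## 6. Regularity Conditions and Proofs

**Condition 1.** *$Ex=0$. The matrix $\Sigma$ has unit diagonal and eigenvalues in $[1/K,K]$. For every unit vector $u$, $E\exp\{(u^Tx)^2/K\}\le2$.*

**Condition 2.** *Changing the signs of any fixed set of coordinates of $x$ leaves its distribution unchanged.*

**Condition 3.** *$x=\zeta z$, where the scalar $\zeta$ is independent of $z$ and $E\zeta^2=1$. Moreover, $\operatorname{Var}(\|z\|_2^2/p)\le K/n$ and $\kappa^2\ge1/K$.*

Conditions 1 and 2 imply $\Sigma=I_p$. If $p\ge n$, the variance bound on $z$ in Condition 3 holds for Gaussian vectors with bounded spectrum.

We write $\|W\|_{L^k}=(E|W|^k)^{1/k}$. All our estimators are scale equivariant, so we take $\sigma=1$ in the upper bounds.

**Proof of Proposition 1.** (i) The objective is strictly convex and coercive, and $\nabla J(V)=-2G$. Optimality gives $G=\rho^{-2}\|V\|_*H$, where $\|H\|_{\rm op}\le1$ and $\operatorname{tr}(HV)=\|V\|_*$. This proves the bound on $G$. Also,
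$$\rho^{-2}\|V\|_*^2=\operatorname{tr}(GV)=nE\{w(1-w)\}-n(n-1)\|V\|_F^2=nEw-J(V),$$
so $nEw=\mathcal I(\rho)$.

Let $u$ be a unit eigenvector of $V$ with eigenvalue $\lambda\ne0$. The two properties of $H$ force $u^THu=\operatorname{sign}\lambda$, so $u^TGu$ has the sign of $\lambda$. Hence
$$(n-1)|\lambda|\le|E\{w(u^Tx)^2\}|\le C(Ew^2)^{1/2}.$$
Since $nEw^2\le\mathcal I(\rho)$, the last claim follows.

(ii) If $a=\operatorname{tr}V$, then $E(1-x^TVx)^2\ge(1-a)^2$, $\|V\|_F^2\ge a^2/p$ and $\|V\|_*\ge|a|$. The objective is therefore at least $n\{(1-a)^2+\omega a^2\}$. At $V=aI_p/p$ it equals $n\{(1-a)^2+(\kappa^2+\omega)a^2\}$. Now minimize over $a$.

(iii) The unique minimizer commutes with every orthogonal symmetry of $P$. Sign changes force it to be diagonal, and permutations then force it to be scalar. □

**Proof of Lemma 1.** All expectations are conditional. By Condition 2, we may take the signs of the $x_{ij}$ to be independent and uniform. Write
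$$v=\hat v,\quad V=\operatorname{diag}(v),\quad m_{ij}=x_{ij}^2,\quad A=I-XVX^T,\quad w_i=A_{ii}=1-\sum_jv_jm_{ij}.$$
Since $c_j=\sum_{i\ne k}m_{ij}m_{kj}$,
$$E\|A\|_F^2=\sum_iw_i^2+\sum_jc_jv_j^2=\hat{\mathcal I}-\rho^{-2}\|v\|_1^2.\tag{6}$$

Put $g_j=\sum_iw_im_{ij}-c_jv_j$. Optimality in (3) gives
$$|g_j|\le\rho^{-2}\|v\|_1,\qquad v_jg_j=\rho^{-2}\|v\|_1|v_j|.\tag{7}$$
Summing the second relation over $j$ and using (6),
$$\operatorname{tr}A=\sum_iw_i=\hat{\mathcal I}.\tag{8}$$
Because $v_jg_j\ge0$, we have $c_j|v_j|\le|\sum_iw_im_{ij}|\le B(\hat{\mathcal I}S_j)^{1/2}$. As $S_j^2\le2c_j$, this yields
$$v_j^2S_j^3\le4B^2\hat{\mathcal I}.\tag{9}$$

Let $Z=Xh$. By (8),
$$\hat{\mathcal I}(\hat\sigma_\rho^2-1)=(\varepsilon^TA\varepsilon-\operatorname{tr}A)+2\varepsilon^TAZ+Z^TAZ.$$
By (6), the first term has second moment $2E\|A\|_F^2\le2\hat{\mathcal I}$.

For the other two terms, put $U_i=Z_ix_i$. Then $EZ_i^2\le\tau^2$, $EZ_i^4\le3\tau^4$, $EU_{ij}=m_{ij}h_j$ and $EU_{ij}^2\le\tau^2m_{ij}$. We have $(AZ)_i=w_iZ_i-x_i^TV\sum_{k\ne i}U_k$. Averaging first over the signs in row $i$, and then using (9), gives
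$$E\|AZ\|_2^2\le2\tau^2\sum_iw_i^2+2\sum_jv_j^2\big(S_j^3h_j^2+\tau^2c_j\big)\le12\tau^2\hat{\mathcal I}.$$
Thus the second term has second moment at most $48\tau^2\hat{\mathcal I}$.

The third term equals $\sum_iw_iZ_i^2-\sum_{i\ne k}U_i^TVU_k$. Its mean is $\sum_jh_j^2g_j$, which by (7) is at most $\|h\|_2^2\sqrt{\hat{\mathcal I}}/\rho$ in absolute value. The first sum has variance at most $3\tau^4\hat{\mathcal I}$.

The Cauchy–Schwarz and Khintchine inequalities give $\Gamma_i:=\operatorname{Cov}(U_i)\preceq3\tau^2\operatorname{diag}(m_{i1},\dots,m_{ip})$. Define vectors $a_i$ by $a_{ij}=v_jh_j(S_j-m_{ij})$. By the Hoeffding decomposition and (9), the second sum has variance
$$2\sum_{i\ne k}\operatorname{tr}(V\Gamma_iV\Gamma_k)+4\sum_ia_i^T\Gamma_ia_i\le18\tau^4\sum_jc_jv_j^2+12\tau^2\sum_jv_j^2h_j^2S_j^3\le66\tau^4\hat{\mathcal I}.$$
Minkowski's inequality completes the proof. □

Both lower bounds use the following lemma.

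**Lemma 2.** *Fix a symmetric $V$ and $0<T\le1/2$. Let $t$ have density $T^{-1}\cos^2\{\pi t/(2T)\}$ on $[-T,T]$, and set $\sigma^2=1+t$. In the reference model, $\beta^*=\beta^0+\beta^1$. Here $\beta^1\sim N(0,T|V|-tV)$ given $t$, with $|V|=(V^2)^{1/2}$, and $\beta^0$ is independent of all other variables.*

*Consider any prior for $\beta^*$ given $t$ such that $\Pr(\beta^*/\sigma\notin\Theta)\le\delta_1$. Suppose the law of $(t,X,y)$ under this prior is within $\delta_2$ of the reference law in total variation. Then*
$$\mathcal R(\Theta)\ge\frac1{(1+T)^2}\Big[\Big\{\frac{J(V)}{2(1-T)^2}+\frac{\pi^2}{T^2}\Big\}^{-1}-4T^2(\delta_1+\delta_2)\Big].$$

**Proof.** In the reference model, reveal $\beta^0$ and subtract $X\beta^0$. Given $X$ and $t$, the response is then $N(0,\Gamma_t)$, where
$$\Gamma_t=(1+t)I+X(T|V|-tV)X^T\succeq(1-T)I,\qquad\partial_t\Gamma_t=I-XVX^T.$$
The Fisher information for $t$ is $\frac12E\operatorname{tr}\{(\Gamma_t^{-1}\partial_t\Gamma_t)^2\}\le J(V)/\{2(1-T)^2\}$. The information of the prior is $\pi^2/T^2$. The van Trees inequality [22] bounds the Bayes squared error for $t$ from below by the reciprocal of their sum.

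Given an estimator $\hat\sigma^2$, let $\hat t$ be the projection of $\hat\sigma^2-1$ on $[-T,T]$. Then $L\ge(\hat t-t)^2/(1+T)^2$ and $(\hat t-t)^2\le4T^2$. Changing to the second prior and discarding the event $\beta^*/\sigma\notin\Theta$ therefore costs at most $4T^2(\delta_1+\delta_2)$. □

**Proof of Theorem 1.** Let $V$ solve (1) at $\rho=R$, and write $\mathcal I=\mathcal I(R)$. Then $\|V\|_*\le R\sqrt{\mathcal I}$ and $J(V)\le\mathcal I$. By Proposition 1(ii), $\mathcal I\ge2/3$.

*Lower bound.* Apply Lemma 2 to the reference prior itself, with $\beta^0=0$ and $T=1/(400\sqrt{\mathcal I})$. Then $\delta_2=0$. Markov's inequality gives
$$\Pr(\beta^*/\sigma\notin\mathcal B(R))\le\Pr(\|\beta^*\|_2^2>R/2)\le4T\|V\|_*/R\le1/100.$$
The bracket in Lemma 2 is thus at least $T^2(1/12-1/25)$.

*Upper bound.* Put $U_i=y_ix_i$ and $w_i=w(x_i)$. Then
$$y^T(I-XVX^T)y=\sum_iw_iy_i^2-\sum_{i\ne k}U_i^TVU_k.$$
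By Proposition 1(i), its mean is $\mathcal I+\beta^{*T}G\beta^*$, and $|\beta^{*T}G\beta^*|\le\sqrt{\mathcal I}$.

We have $EU_i=\beta^*$ and $EU_iU_i^T\preceq CI_p$. The second sum therefore has variance at most
$$Cn^2\|V\|_F^2+Cn^3\|V\beta^*\|_2^2\le C\mathcal I.$$

Let $Z=x^T\beta^*$. The first sum has variance at most $8nE\{w^2(3+Z^4)\}$. The event $Z^2>4KR\log n$ has probability at most $2n^{-4}$. Also $\|w\|_{L^4}\le1+C\|V\|_*\le C\sqrt{\mathcal I}$. Hölder's inequality gives
$$nE(w^2Z^4)\le C(R\log n)^2\,nEw^2+Cn\|w\|_{L^4}^2\,n^{-1}\le C(1+R\log n)^2\,\mathcal I.$$
Add the squared bias and the variances, and divide by $\mathcal I^2$. □

Two further lemmas control Steps 1 and 2. The first is the usual square-root lasso argument [4].

**Lemma 3.** *Suppose Condition 1 holds and $\|\beta^*\|_0\le s\le n/\ell^4$. With probability $1-O(n^{-2})$,*
$$\|\beta^*-\tilde\beta\|_2^2\le C\sigma^2s\ell b^3/n=C\sigma^2\rho_+/b.$$

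**Proof.** Here $X$ and $\varepsilon$ refer to the first $n_0$ observations. Put $\lambda=b\sqrt\ell$.

We use the matrix deviation inequality [23]. If $W$ has $n_0$ independent isotropic sub-Gaussian rows and $\mathcal T$ is a bounded set, then with probability at least $1-2e^{-u^2}$,
$$\sup_{a\in\mathcal T}\big|\|Wa\|_2-\sqrt{n_0}\|a\|_2\big|\le C\Big(E\sup_{a\in\mathcal T}|g^Ta|+u\sup_{a\in\mathcal T}\|a\|_2\Big),$$
where $g$ is standard normal. Take $W=X\Sigma^{-1/2}$, $u=c\sqrt{n_0}$ and
$$\mathcal T=\{\Sigma^{1/2}h:\|h\|_2=1,\ \|h\|_1\le4\sqrt s\}.$$
The expectation is $O(\sqrt{s\ell})=o(\sqrt{n_0})$. Hence $\|Xh\|_2^2\ge cn_0\|h\|_2^2$ whenever $\|h\|_1\le4\sqrt s\|h\|_2$.

Given $\varepsilon$, each $X_j^T\varepsilon/\|\varepsilon\|_2$ is sub-Gaussian. So, with probability $1-O(n^{-2})$, we also have $\|X^T\varepsilon\|_\infty\le\lambda\|\varepsilon\|_2/2$ and $\|\varepsilon\|_2^2\le2n_0\sigma^2$.

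Let $h=\beta^*-\tilde\beta$, and let $\mathcal A_0$ be the support of $\beta^*$. Convexity and optimality give
$$-\tfrac\lambda2\|h\|_1\le\|\varepsilon+Xh\|_2-\|\varepsilon\|_2\le\lambda\big(\|h_{\mathcal A_0}\|_1-\|h_{\mathcal A_0^c}\|_1\big).$$
Thus $\|h\|_1\le4\sqrt s\|h\|_2$ and $\|\varepsilon+Xh\|_2\le\|\varepsilon\|_2+\lambda\sqrt s\|h\|_2$. Squaring the latter inequality,
$$cn_0\|h\|_2^2\le\|Xh\|_2^2\le6\lambda\sqrt s\|\varepsilon\|_2\|h\|_2+\lambda^2s\|h\|_2^2.$$
Since $\lambda^2s=o(n_0)$, the result follows. □

**Lemma 4.** *Suppose Conditions 1 and 2 hold, $n\ge\ell^4$ and $\rho\le\ell^{-2}$. Put $B^2=12K\ell$. With probability $1-O(n^{-2})$, we have $x_{ij}^2\le B^2$ and $S_j^2\le2c_j$ for all $i,j$, and $\hat{\mathcal I}\ge(1-o(1))\mathcal I(\rho)$.*

**Proof.** Condition 1 gives $\Pr(\|x\|_\infty^2>B^2)\le2(np)^{-11}$. Together with Bernstein's inequality, this shows that, with the stated probability and for all $i,j$,
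$$x_{ij}^2\le B^2,\qquad|S_j-N|\le C\sqrt{N\ell},\qquad|c_j-N(N-1)|\le CN^{3/2}\sqrt\ell.\tag{10}$$
The first two claims follow.

Let $I_N$ be the value of (1) with $N$ in place of $n$. Comparing the objectives term by term gives $I_N\ge(1-o(1))\mathcal I(\rho)$. Let $\operatorname{diag}(v)$ be the corresponding minimizer, and let $w=1-\sum_jv_jx_j^2$. By Proposition 1,
$$NEw=I_N,\qquad NEw^2\le I_N,\qquad\|v\|_1\le\rho\sqrt{I_N},\qquad I_N\ge\ell^4/3,$$
$$|v_j|\le C\sqrt{I_N}\,N^{-3/2},\qquad|NE(wx_j^2)-N(N-1)v_j|\le\rho^{-2}\|v\|_1.$$

On the event $\|x\|_\infty^2\le B^2$, we have $|w|\le1+B^2\|v\|_1\le C\sqrt{I_N}/\ell$. Truncate $w$, $w^2$ and $wx_j^2$ to this event. Since $\|w\|_{L^4}\le C\sqrt{I_N}$, truncation changes $NEw$ and $NE(wx_j^2)$ by $o(\sqrt{I_N})$, and it can only decrease $NEw^2$. Bernstein's inequality and a union bound give, with probability $1-O(n^{-2})$,
$$\sum_iw_i\ge I_N-C\sqrt{\ell I_N},\qquad\sum_iw_i^2\le NEw^2+CI_N/\sqrt\ell,$$
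$$\max_j\Big|\sum_iw_ix_{ij}^2-NE(wx_j^2)\Big|\le C\ell^{3/2}\sqrt{I_N}.$$

Combine these bounds with (10) and $\rho^{-1}\ge\ell^2$. For $\eta=C/\sqrt\ell$, we obtain
$$\sum_iw_i\ge(1-\eta)I_N,\qquad\hat Q(v)\le(1+\eta)I_N,$$
$$\max_j\Big|\sum_iw_ix_{ij}^2-c_jv_j\Big|\le\frac{\|v\|_1}{\rho^2}+\frac{\eta\sqrt{I_N}}\rho.$$

Put $\hat w_i=1-\sum_j\hat v_jx_{ij}^2$. By the Cauchy–Schwarz inequality and $\|\hat v\|_1\le\rho\sqrt{\hat{\mathcal I}}$,
$$\begin{aligned}\{\hat{\mathcal I}\,\hat Q(v)\}^{1/2}&\ge\sum_i\hat w_iw_i+\sum_jc_j\hat v_jv_j+\rho^{-2}\|\hat v\|_1\|v\|_1\\&=\sum_iw_i-\sum_j\hat v_j\Big(\sum_iw_ix_{ij}^2-c_jv_j\Big)+\rho^{-2}\|\hat v\|_1\|v\|_1\\&\ge(1-\eta)I_N-\eta(I_N\hat{\mathcal I})^{1/2}.\end{aligned}$$
Hence $\hat{\mathcal I}\ge(1-C\eta)I_N$. □

**Proof of Theorem 2.** On the events of Lemmas 3 and 4, we have $\|h\|_2^2/\rho\le C/b$ and $\tau^2\le C\ell\rho/b=o(1)$. These events depend only on the first sample and on the squares in the second. Lemma 1 therefore bounds the conditional risk by $(2+o(1))/\mathcal I(\rho)$.

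The complement has probability $O(n^{-2})$, and the loss is at most one. Its contribution is $o(1/\mathcal I(\rho))$, because $\mathcal I(\rho)\le n$. □

**Proof of Theorem 3.** Let $V=\operatorname{diag}(v)$ attain $I=\mathcal I_d(\rho_-)$. Since $J(V)\ge n(1-\sum_jv_j)^2$, we have $I\ge(n^{-1}+\rho_-^2)^{-1}\ge\ell^4/2$. Put $M=b^{1/4}$ and $T=M/\sqrt I$, so that $T\to0$.

We construct a sparse prior that imitates the reference prior of Lemma 2. The Gaussian component of that prior has variances
$$\gamma_j(t)=T|v_j|-tv_j\in[0,2T|v_j|].$$

*A sparse prior.* For $\Omega>0$, let $\nu$ be the signed measure with mass $(\Omega/\pi)^2(-1)^{k+1}k^{-2}$ at each of the points $\pm k\pi/\Omega$, $k\ge1$. The Fourier series of a parabola gives
$$\int(1-\cos\xi u)\,d\nu(u)=\xi^2/2\quad\text{for }|\xi|\le\Omega,\qquad|\nu|(\mathbb R)=\Omega^2/3.$$

Given $t$, let the $\beta_j^*$ be independent compound Poisson variables with the nonnegative Lévy measures $2T|v_j||\nu|+\gamma_j(t)\nu$. In the reference model, let the $\beta_j^0$ be independent compound Poisson variables with Lévy measures $2T|v_j||\nu|$.

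The characteristic functions of $\beta_j^*$ and $\beta_j^0+N(0,\gamma_j(t))$ then coincide on $[-\Omega,\Omega]$. Denote the difference of these two laws by $\mu_j$. Moreover, $\Pr(\beta_j^*\ne0)\le4T|v_j|\Omega^2/3$.

*Total variation.* We use Bohr's inequality: if $f,f'\in L^1$ and the Fourier transform of $f$ vanishes on $[-\Omega,\Omega]$, then $\|f\|_{L^1}\le C_0\|f'\|_{L^1}/\Omega$ for an absolute constant $C_0$. To see this, take a smooth function equal to $1/(i\xi)$ for $|\xi|\ge1$. It and its derivative lie in $L^2$, so it is the Fourier transform of an integrable kernel. A rescaling of this kernel maps $f'$ to $f$ by convolution.

Let $\varphi_a$ be the $N(0,a^2)$ density. Its derivatives satisfy $\|\varphi_a^{(k)}\|_{L^1}\le a^{-k}\sqrt{k!}$. Applying Bohr's inequality $k$ times,
$$\|\mu_j*\varphi_a\|_{L^1}\le2\{C_0\sqrt k/(\Omega a)\}^k.$$
Choose $k=\lceil\ell\rceil$ and $\Omega=2eC_0\sqrt{nk}$. The bound is then at most $2/(np)$ whenever $a^2\ge1/(4n)$.

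Now fix $t$ and a design with $\max_j\|X_j\|_2^2\le2n$. This event has probability $1-O(1/n)$. Pass from one prior to the other by replacing one coordinate at a time.

Given the other coefficients, the response depends on the $j$-th coefficient only through that coefficient plus $N(0,a^2)$ noise, where $a^2=(1+t)/\|X_j\|_2^2\ge1/(4n)$. Each replacement thus costs at most $1/(np)$ in total variation. Hence we may take $\delta_2=O(1/n)$.

*Sparsity.* Since $\|v\|_1\le\rho_-\sqrt I$, Markov's inequality gives
$$\Pr(\|\beta^*\|_0>s)\le\frac{CT\|v\|_1n\ell}s\le\frac{CM}b=:\delta_1.$$
Therefore $M^2(\delta_1+\delta_2)\to0$. Lemma 2, with $J(V)\le I$, now yields
$$I\,\mathcal R(\mathcal S(s))\ge\frac1{(1+T)^2}\Big[\Big\{\frac1{2(1-T)^2}+\frac{\pi^2}{M^2}\Big\}^{-1}-4M^2(\delta_1+\delta_2)\Big]\to2.\qquad□$$

**Proof of Corollaries 1 and 2.** Corollary 1 follows from (5), Theorem 2 and Proposition 1(iii), because $1/(n\rho_-^2)\to0$ when $s\ge\sqrt n\,\ell^2$.

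For Corollary 2, take $V=aI_p/p$ and use $\operatorname{tr}\Sigma^2\le Kp$. This gives
$$\mathcal I_d(\rho)\le n\min_a\Big[(1-a)^2+a^2\Big\{\kappa^2+\frac{Kn}p+\frac1{n\rho^2}\Big\}\Big].\tag{11}$$
Apply Theorem 3 with the choices $a=0$ and $a=1$. □

**Proof of Theorem 4.** In part (i), take $N=n$ and $h=\beta^*$. In part (ii), condition on $h=\beta^*-\tilde\beta$. Put
$$\hat a=\frac{\sum_id_i}{\sum_id_i^2},\qquad w_i=1-\hat ad_i,\qquad D=\sum_iw_i.$$
Then $\sum_iw_id_i=0$, $\sum_iw_i^2=D$ and $\check\sigma^2=\sum_iw_ir_i^2/D$.

Every fixed moment of $d_i$ is bounded, $Ed_i=1$, and $Ed_i^2=1+\kappa^2$. Apply Markov's inequality to the eighth moments of the two centered sums defining $\hat a$. With probability $1-O(n^{-2})$,
$$\hat a\le2,\qquad D\ge(1-o(1))\frac{N\kappa^2}{1+\kappa^2}.$$
We work on this event, which depends only on the design.

Let $Z_i=x_i^Th$, $\theta=h^T\Sigma h$ and $Y_i=Z_i^2-\theta d_i$. Since $\sum_iw_id_i=0$,
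$$D(\check\sigma^2-1)=\sum_iw_i(\varepsilon_i^2-1)+2\sum_iw_i\varepsilon_iZ_i+\sum_iY_i-\hat a\sum_id_iY_i.$$
Given the design, the first term has second moment $2D$. The second term has $L^2$ norm at most $C\sqrt N\|h\|_2$. Further, $EY_i=0$, and both $Y_i$ and $d_iY_i$ have variance at most $C\|h\|_2^4$.

It remains to bound $E(d_iY_i)$. Write $e=\|z\|_2^2/p$ and $Y'=(z^Th)^2-\theta e$, so that $EY'=0$. Condition 3 gives
$$|E(d_iY_i)|=E\zeta^4\,|E\{(e-1)Y'\}|\le(E\zeta^4)^{1/2}\sqrt{K/n}\,\|Y_i\|_{L^2}\le C\|h\|_2^2/\sqrt n,$$
where we used $E\zeta^4\le Ed_i^2\le C$.

The risk is consequently at most
$$(1+o(1))\,\frac{1+\kappa^{-2}}N\big(\sqrt2+C\|h\|_2+C\|h\|_2^2\big)^2+O(n^{-2}).$$
This proves (i). Lemma 3 gives $\|h\|_2=o(1)$ with probability $1-O(n^{-2})$, and hence the upper bound in (ii). The matching lower bound follows from Theorem 3 and (11). □
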